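# THE GAIN FROM REFITTING SQUARE-ROOT LASSO EQUALS THE EXPONENT OF ITS RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much is gained by applying ordinary least squares (OLS) to the model selected by $\sqrt{\text{LASSO}}$ in nonparametric regression, where selection is inevitably imperfect. On average over nearby sample sizes, the fraction of the squared error removed by refitting equals the local exponent of the rate of convergence. In particular, if the ordered coefficients of the regression function decay like $j^{-a+o(1)}$, the ratio of the two losses has logarithmic average $1/(2a)$. This holds for every well-conditioned dictionary and does not depend on the correlations, the signs of the coefficients or the slack in the pivotal penalty. The noise may have any centered law with finite variance, or the $t(2)$ law. No beta-min or irrepresentable condition is imposed. The main tool is a dimension-free stability theorem for the refitted estimator, which is a discontinuous function of the data. We also obtain a ratio-consistent estimator of the loss under regular variation, and exact finite-sample identities valid for every design.

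## 1. Introduction

Suppose that we observe
$$y_i=f(z_i)+\sigma\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
with $f$ and $\sigma>0$ unknown. Given a dictionary $P_1,P_2,\dots$, write $f_\beta=\sum_j\beta_jP_j$ and $x_i=(P_1(z_i),\dots,P_p(z_i))'$, where $p$ may be much larger than $n$. Let $\mathbb E_n$ denote the sample average, $\hat Q(\beta)=\mathbb E_n[(y_i-x_i'\beta)^2]$ and $\omega_j^2=\mathbb E_n[x_{ij}^2]$. Belloni, Chernozhukov and Wang [2] study the $\sqrt{\text{LASSO}}$ estimator
$$\hat\beta\in\arg\min_{\beta\in\mathbb R^p}\ \sqrt{\hat Q(\beta)}+\frac\lambda n\sum_{j\le p}\omega_j|\beta_j|.\tag{1.2}$$
They also study OLS post $\sqrt{\text{LASSO}}$, the minimizer $\tilde\beta$ of $\hat Q$ among vectors supported on $\hat T=\operatorname{supp}(\hat\beta)$. With $\|\cdot\|$ the $L^2$ norm under the law of $z_i$, the two losses are
$$L_n=\|f_{\hat\beta}-f\|^2,\qquad \tilde L_n=\|f_{\tilde\beta}-f\|^2.$$

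In [2], as in [1] for LASSO, the two estimators obey upper bounds of the same order. The refit has a better rate if $\hat T$ contains the oracle model and few other regressors. This requires the coefficients to be separated from zero, which is not to be expected of a nonparametric function. For instance, the experiments in [2] use the coefficients $j^{-3/2}$. We ask what refitting achieves in such models: *how large is $\tilde L_n/L_n$?*

For orthonormal designs this compares hard with soft thresholding and can be computed directly; see [6]. For correlated designs the available results are inequalities. Lederer [9] and Chzhen, Hebiri and Salmon [5] bound the harm that refitting can do. Liu [10] bounds from below the gain of a ridge refit, by a fraction that depends on eigenvalues of the design. The first-step loss is better understood. Van de Geer [16] shows that it is equivalent to the loss of a noiseless LASSO, which she evaluates under a beta-min condition. Lecué and Shang [8] find its order for arbitrary signals and diagonal covariance. We know of no result giving the ratio of the losses for general correlated dictionaries.

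This paper has three groups of results. The first answers the question. Each loss depends on the Gram matrix in a complicated way, but $\rho_n=\min(\tilde L_n/L_n,1)$ satisfies
$$\sum_{m=n+1}^{2n}\frac{1-\rho_m}{m}=\log\frac{L_n}{L_{2n}}+o_P(1).\tag{1.3}$$
The truncation at one is harmless, since we show that $\tilde L_n\le(1+o_P(1))L_n$. Thus refitting removes, on average, the fraction $-d\log L_n/d\log n$ of the loss.

The second group draws the consequences. A rate $n^{-\theta+o(1)}$ gives the average ratio $1-\theta$. The average ratio tends to zero exactly when the coefficients decay faster than every power. In the design simulated in [2], the ratio converges to $1/3$.

The third group explains why (1.3) holds. An exact identity expresses the omitted-variable bias of the selected model as a derivative of the first-step loss. The main difficulty is to transfer this identity between sample sizes, because a small perturbation can change the selected model and hence the refit. We prove that the refit is stable at most penalty levels, with a modulus that does not depend on the dimension.

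## 2. Nonparametric Regression Model

### 2.1. Conditions on the Dictionary, Noise and Penalty

Let $\Sigma_{jl}=\langle P_j,P_l\rangle$, $\hat\Sigma=\mathbb E_n[x_ix_i']$ and $\|\delta\|_{2,n}^2=\delta'\hat\Sigma\delta$. The function $f$, the dictionary, $\sigma$ and the noise law do not change with $n$.

**Condition D.** *The $z_i$ are i.i.d., $\|P_j\|=1$, and $\sup_jE\exp(P_j(z_i)^2/K^2)\le2$ for some $K$. There are $0<k\le k'<\infty$ such that*
$$k\|\beta\|_2^2\le\|f_\beta\|^2\le k'\|\beta\|_2^2\quad\text{for all }\beta\in\ell_2.$$
*Moreover $f=f_{\beta^*}$, where $0\ne\beta^*\in\ell_q$ for some $0<q<2$.*

This is a population form of the sparse eigenvalue condition in [2]. The ratio $k'/k$ may be arbitrarily large.

**Condition N.** *The $\epsilon_i$ are i.i.d. and independent of the $z_i$. Either $E\epsilon_i=0$ and $E\epsilon_i^2=1$, in which case $v_n=1$, or $\epsilon_i\sim t(2)$, in which case $v_n=\log n$. As a function of $n$, $\log p$ is slowly varying and tends to infinity. For a constant $c>1$,*
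$$\lambda=(c+o_P(1))\sqrt{2n\log p}.$$

This covers every polynomial growth of $p$, and the asymptotic penalty of [2] at a fixed confidence level. The effective threshold is
$$t_n=c\,\sigma_n\sqrt{2\log p/n},\qquad \sigma_n^2=\sigma^2v_n.$$

### 2.2. The Population Problem

For $t>0$, let $\beta(t)$ be the unique minimizer over $\ell_2$ of $\frac12\|f-f_\beta\|^2+t\|\beta\|_1$. Define
$$r_t=f-f_{\beta(t)},\quad R(t)=\|r_t\|^2,\quad s(t)=R(t)/t^2,\quad T(t)=\operatorname{supp}\beta(t),\quad g_j(t)=\langle P_j,r_t\rangle.$$
The optimality conditions are $|g_j(t)|\le t$ and $g_j(t)\beta_j(t)=t|\beta_j(t)|$.

**Lemma 1** (Basic Properties). *Under Condition D:*

*(i) $\|g(t)\|_2^2\le k'R(t)$ and $|T(t)|\le k's(t)$.*

*(ii) $\|r_{t'}-r_t\|\le|t'/t-1|\sqrt{R(t)}$ for all $t,t'>0$.*

*(iii) $R(t)$ is within a factor $k'+1/k$ of $\sum_j\min(\beta_j^{*2},t^2)$.*

*(iv) Suppose that $\sum_{l>J}\beta_l^{*2}+\sup_j\sum_{|l-j|>J}\Sigma_{jl}^2=O(J^{-2\mu})$ for some $\mu>0$. Then $\max T(t)=O(s(t)t^{-1/\mu})$ as $t\to0$.*

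Our last condition says that enough regressors are offered to the estimator.

**Condition S.** *For all large $n$, $T(t_n)\subseteq\{1,\dots,p\}$.*

In the situation of Lemma 1(iv), it holds whenever $p\ge n^{1+1/(2\mu)}$.

## 3. Refitting Along the Population Path

For a finite set $S$, let $\Pi_S$ be the orthogonal projection on the span of $\{P_j:j\in S\}$. Put
$$B(S)=\|f-\Pi_Sf\|^2,\qquad \rho(t)=B(T(t))/R(t)\in[0,1].$$

**Theorem 1** (Bias of the Selected Model). *Under Condition D, $\log R$ is locally Lipschitz, and for almost every $t$,*
$$\rho(t)=1-\frac12\,\frac{d\log R(t)}{d\log t}.$$

The proof uses the familiar fact that a linear piece of the LASSO path extrapolates to the least squares fit [7, 11].

Theorem 1 alone says nothing about $\hat T$, because two nearby paths need not have nearby derivatives. We measure the distance of a finite set $S$ from being a valid support at level $t$ by the *defect*
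$$d(S,t)=\frac{\|\beta(t)_{S^c}\|_2+\|(t-|g_j(t)|)_{j\in S}\|_2}{\sqrt{R(t)}}.$$
Clearly $d(T(t),t)=0$. A set with small defect may differ from $T(t)$ in many elements, since it may omit barely active regressors and include barely inactive ones.

**Theorem 2** (Stability of the Refit). *Under Condition D there is a function $W\ge0$ with the following properties. For a constant $C$ depending only on $k,k'$,*
$$\int_{t_0/2}^{t_0}W(t)\,\frac{dt}t\le C\quad\text{for every }t_0>0.$$
*For every $t>0$, $0<\eta\le1/16$ and finite $S$ with $d(S,t)\le\eta$,*
$$\|\Pi_Sf-\Pi_{T(t)}f\|^2\le\frac{W(t)}{\log(1/\eta)}\,R(t).$$

The bound is simultaneous over all sets $S$, and it does not involve the number of kinks of the path. Dependence on $t$ is unavoidable, since the refit jumps at each kink.

## 4. The Gain from OLS post $\sqrt{\text{LASSO}}$

Conditions D, N and S are in force in Sections 4.1–4.3. Samples of different sizes may be nested or coupled in any other way. We write $R_n=R(t_n)$ and set $\rho_n=1$ if $L_n=0$.

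### 4.1. Reduction to the Population Problem

Let $G_n=\hat Q(\hat\beta)-\hat Q(\tilde\beta)$ be the observed improvement in fit.

**Theorem 3** (First-Order Behavior of the Losses). *For any choice of minimizer in (1.2),*
$$L_n=(1+o_P(1))R_n,\qquad \tilde L_n=B(\hat T)+o_P(R_n),\qquad d(\hat T,t_n)=o_P(1),$$
*and $G_n=L_n-\tilde L_n+o_P(R_n)$. In particular, $\tilde L_n\le(1+o_P(1))L_n$.*

*If $\mathbb E_n[r_{t_n}(z_i)^2]/R_n\to1$ in probability, as it does for jointly Gaussian regressors, the same statements hold for the losses averaged over the design points.*

The first relation is the analogue of van de Geer's result [16] for LASSO. Under the last hypothesis, all results of Sections 4.2 and 4.3 also hold in the empirical norm used in [2].

### 4.2. The Ratio of the Losses

**Theorem 4** (Gain from Refitting). *As $n\to\infty$,*
$$\int_n^{2n}E\left|\rho_{\lceil x\rceil}-\rho\big(t_n\sqrt{n/x}\big)\right|\frac{dx}x\to0,\tag{4.1}$$
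$$E\left|\sum_{m=n+1}^{2n}\frac{\rho_m}m-\log\frac{2R_{2n}}{R_n}\right|\to0.\tag{4.2}$$
*Consequently (1.3) holds.*

By Lemma 1(iii), the Gram matrix affects $R_n$ only through a bounded factor. That factor disappears when (4.2) is summed over dyadic blocks.

**Corollary 1** (Universal Constant). *If the $j$th largest of the $|\beta^*_l|$ is $j^{-a+o(1)}$ for some $a>1/2$, then*
$$\frac1{\log n}\sum_{m\le n}\frac{\rho_m}m\ \to\ \frac1{2a}\quad\text{in probability.}$$
*For general $\beta^*$, the left side tends to zero if and only if the ordered coefficients decay faster than every power of $j$.*

Smoothness $\alpha$ in one dimension corresponds to $a=\alpha+1/2$, and then the average ratio is $1/(2\alpha+1)$. The second statement is a necessary and sufficient condition for refitting to improve the rate in this average sense. It does not require $\hat T$ to contain the oracle model.

Averaging cannot be dropped. Take an orthonormal dictionary with $2^l$ coefficients equal to $2^{-al}$ for each $l\ge0$. For $1<\kappa<2^a$, a direct computation gives
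$$\rho(\kappa2^{-al})\to\frac1{1+\kappa^2(1-2^{1-2a})}.$$
By (4.1), $\rho_n$ has no limit. The mean of the right side with respect to $d\kappa/\kappa$ is indeed $1/(2a)$.

### 4.3. Regularly Varying Losses

**Corollary 2** (Convergence of the Ratio and Estimation of the Loss). *Suppose that $L_n/\ell_n\to1$ in probability for a deterministic sequence $\ell_n$ that is regularly varying with index $-\theta$. Let $\hat\theta_n=\log_2(G_{\lfloor n/2\rfloor}/G_n)$. Along a set of sample sizes of natural density one, in probability,*
$$\frac{\tilde L_n}{L_n}\to1-\theta,\qquad \hat\theta_n\to\theta,\qquad \frac{G_n/\hat\theta_n}{L_n}\to1.$$

The last estimator uses neither $\sigma$ nor $\Sigma$. It remains ratio-consistent when the loss is far smaller than $n^{-1/2}$, the order of the sampling error of a held-out mean squared residual. We do not determine whether the exceptional set can be removed in general. It can be removed for the design of [2, Section 5.2], continued to all $j$.

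**Corollary 3** (Toeplitz Design). *Let the regressors be centered Gaussian with $\Sigma_{jl}=2^{-|j-l|}$, let $\beta_j^*=j^{-3/2}$, and let Condition N hold with $p\ge n$. Then Conditions D and S hold, and $\tilde L_n/L_n\to1/3$ in probability.*

### 4.4. Exact Finite-Sample Identities

If the noise level varies instead of the sample size, there are exact identities that need no assumptions. Fix any design matrix $X$, any $f\in\mathbb R^n$ and any $\epsilon\ne0$, and let $y=f+\sigma\epsilon$. In this subsection, norms, projections and the losses $L,\tilde L$ refer to the empirical inner product. Among several minimizers we take the one of least Euclidean norm.

**Theorem 5** (Identities for Arbitrary Designs). *The following hold for all but finitely many $\sigma>0$.*

*(i) For LASSO with penalty level proportional to $\sigma$,*
$$\tilde L=L-\sigma^2\frac{dL}{d\sigma^2}+\sigma^2\|\Pi_{\hat T}\epsilon\|^2.$$

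*(ii) For $\sqrt{\text{LASSO}}$ with fixed $\lambda$, suppose that $\hat r=y-X\hat\beta\ne0$, and let $A=1-\cos\angle(\hat r,\epsilon)$. Then*
$$\tilde L\ \ge\ \operatorname{dist}^2\big(f,\operatorname{span}(X_{\hat T},y)\big)=-2\sigma\|\epsilon\|\,\|\hat r\|\,\frac{dA}{d\log\sigma^2}.$$

By (i), on no design can refitting remove more than the fraction $d\log L/d\log\sigma^2$ of the LASSO loss. Part (ii) is the pivotal counterpart, because
$$2\sigma\|\epsilon\|\,\|\hat r\|\,A=L-(\|\hat r\|-\sigma\|\epsilon\|)^2.$$
The last term is the squared error of the scale estimate, which is controlled by [2, Theorem 7].

## Appendix A. Probability Inequalities

We use the following consequence of the results of Rudelson and Vershynin [12] and Rudelson and Zhou [13]. Consider $n$ i.i.d. vectors in $\mathbb R^p$ with entries bounded by $K_n$. Suppose that their second moment matrix has eigenvalues in a fixed compact subset of $(0,\infty)$, and that $K_n^2m\log^5(np)=o(n)$. Then the difference between the empirical and population second moment matrices tends to zero in probability, in operator norm, uniformly over principal submatrices of size at most $m$.

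By Lemma 1(iii) and Condition N,
$$s(t_n)=O(n^{q/2}),\qquad R_n\le n^{-(1-q/2)+o(1)},\qquad\log p=n^{o(1)}.\tag{A.1}$$

**Lemma 2** (Sampling Errors). *Assume Conditions D, N and S. For $j\le p$, put*
$$\zeta_j=\mathbb E_n[x_{ij}r_{t_n}(z_i)]-g_j(t_n),\qquad \xi_j=\sigma\mathbb E_n[x_{ij}\epsilon_i]+\zeta_j.$$

*(i) For each fixed $M$, $\max_{|S|\le Ms(t_n)}\|\hat\Sigma_{SS}-\Sigma_{SS}\|_{op}=o_P(1)$. Also $\max_j|\omega_j-1|=o_P(1)$.*

*(ii) $\hat Q(\beta(t_n))=(1+o_P(1))\sigma_n^2$.*

*(iii) $\|\zeta\|_\infty=o_P(t_n)$ and $\|\xi\|_\infty\le(1/c+o_P(1))t_n$.*

*(iv) For deterministic nonempty sets $D=D_n$, $\|\xi_D\|_2=o_P(t_n\sqrt{|D|})$.*

*Proof.* (i) Take $K_n=C\sqrt{\log(np)}$ so that $P(\|x_i\|_\infty>K_n)\le(np)^{-4}$. Replacing $x_i$ by $x_i1\{\|x_i\|_\infty\le K_n\}$ leaves the sample unchanged with probability tending to one. By Cauchy–Schwarz, it changes each population second moment by $O((np)^{-2})$. Now apply the quoted result and (A.1).

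(ii) We have $\mathbb E_n[r_{t_n}^2]=O_P(R_n)=o_P(1)$, so it suffices to show that $\mathbb E_n[\epsilon_i^2]/v_n\to1$ in probability. With finite variance this is the law of large numbers. For $t(2)$ we have $P(\epsilon_i^2>x)\sim1/x$. Truncating $\epsilon_i^2$ at $n\sqrt{\log n}$ therefore changes nothing with probability tending to one. The truncated average has mean $(1+o(1))\log n$ and variance $O(\sqrt{\log n})$.

(iii) Symmetrization, the maximal inequality for Rademacher sums and Cauchy–Schwarz give
$$E\|\zeta\|_\infty\le C\sqrt{\frac{\log p}n}\;E\Big[\max_{i,j}|x_{ij}|\,\mathbb E_n[r_{t_n}^2]^{1/2}\Big]\le C\sqrt{\frac{R_n\log p\,\log(np)}n}=o(t_n).$$

Let $\bar\epsilon_i=\epsilon_i/(\sum_l\epsilon_l^2)^{1/2}$ and $u=\sqrt{2\log p}$. Then $\sum_i\bar\epsilon_i=O_P(1)$, by the central limit theorem or by symmetry. We also claim that
$$\chi:=\sum_i\bar\epsilon_i^2\min(u|\bar\epsilon_i|,1)=o_P(1).$$
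It suffices to show that $\mathbb E_n[\epsilon_i^21\{\epsilon_i^2>\kappa nv_n/\log p\}]=o_P(v_n)$ for each $\kappa>0$. With finite variance, the expectation of this average tends to zero. For $t(2)$, all $\epsilon_i^2$ are at most $n\log n$ with probability tending to one, and
$$E[\epsilon_i^21\{n/\log p<\epsilon_i^2\le n\log n\}]=O(\log\log p+\log\log n)=o(\log n).$$
This proves the claim.

The variables $Y_{ij}=x_{ij}-Ex_{ij}$ are uniformly sub-Gaussian with variance at most one. A Taylor expansion for $|w|\le1$ and the sub-Gaussian bound for $|w|>1$ give
$$\log Ee^{wY_{ij}}\le\tfrac12w^2\big(1+C\min(|w|,1)\big).$$
Chernoff's bound with parameter $u$ then yields, for each $\kappa>0$,
$$P\Big(\max_j\Big|\sum_i\bar\epsilon_iY_{ij}\Big|>(1+\kappa)u\ \Big|\ \epsilon\Big)\le2p^{C\chi-2\kappa}=o_P(1).$$
Finally,
$$\sigma\mathbb E_n[x_{ij}\epsilon_i]=(1+o_P(1))\frac{t_n}{cu}\sum_i\bar\epsilon_ix_{ij},\tag{A.2}$$
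with the same factor for all $j$. This proves (iii).

(iv) Use (A.2), the bound $E[(\sum_i\bar\epsilon_ix_{ij})^2\mid\epsilon]\le1+(\sum_i\bar\epsilon_i)^2$, and $u\to\infty$. ∎

## Appendix B. Technical Lemmas

*Proof of Lemma 1.* (i) The map $\beta\mapsto f_\beta$ has norm at most $\sqrt{k'}$, and so does its adjoint. The second claim follows because $|g_j(t)|=t$ on $T(t)$.

(ii) Let $\delta=\beta(t)-\beta(t')$, so that $r_{t'}-r_t=f_\delta$. Monotonicity of the subdifferential of the $\ell_1$ norm gives $\langle g(t')/t'-g(t)/t,\delta\rangle\le0$. Hence
$$\|f_\delta\|^2=\langle g(t')-g(t),\delta\rangle\le(t'/t-1)\langle r_t,f_\delta\rangle,$$
and Cauchy–Schwarz gives the claim.

(iii) In one direction,
$$\sum_j\min(\beta_j^{*2},t^2)\le t^2|T(t)|+\|\beta^*-\beta(t)\|_2^2\le(k'+1/k)R(t).$$
In the other, let $H=\{j:|\beta_j^*|>t\}$. Since $g_j(t)\beta_j(t)\ge0$,
$$R(t)=\sum_jg_j(t)(\beta^*_j-\beta_j(t))\le t\sqrt{|H|R(t)/k}+\sqrt{k'R(t)}\,\|\beta^*_{H^c}\|_2.$$
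Divide by $\sqrt{R(t)}$ and apply Cauchy–Schwarz.

(iv) Let $J=\lceil Ct^{-1/\mu}\rceil$. Suppose that two consecutive elements of $\{0\}\cup T(t)$ differ by more than $2J$. Split $T(t)$ into the part $V$ before this gap and the nonempty part $U$ after it. Since $\|\beta(t)\|_2$ is bounded, the decay assumption gives, for $C$ large,
$$|(\Sigma\beta^*)_j|+|(\Sigma\beta(t)_V)_j|\le C'J^{-\mu}<t\qquad(j\in U).$$
On $U$, the optimality conditions read
$$(\Sigma\beta(t)_U)_j=(\Sigma\beta^*-\Sigma\beta(t)_V)_j-t\operatorname{sign}\beta_j(t).$$
Multiplying by $\beta_j(t)$ and summing gives $\beta(t)_U'\Sigma\beta(t)_U<0$, a contradiction. Thus $\max T(t)\le2J|T(t)|$. ∎

**Lemma 3** (Change of Level). *If $|t'/t-1|\le\eta\le1/2$, then $|R(t')/R(t)-1|\le3\eta$ and $d(S,t')\le C(d(S,t)+\eta)$, where $C$ depends only on $k,k'$.*

*Proof.* Lemma 1(ii) gives the first claim and $R(t')\ge R(t)/4$. It also gives
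$$\|\beta(t')-\beta(t)\|_2+\|g(t')-g(t)\|_2\le C\eta\sqrt{R(t)}.$$
The remaining term is $|t'-t|\sqrt{|S|}$. It is controlled by $t\sqrt{|S|}\le(d(S,t)+\sqrt{k'})\sqrt{R(t)}$. ∎

The next lemma is deterministic. As in [16], it compares LASSO with its noiseless version.

**Lemma 4** (Perturbation of LASSO). *Let $0<\eta\le\nu<1/4$. There are an integer $M$ and a constant $C$, depending only on $k,k',\nu$, for which the following holds.*

*Let $0\neq\beta^\circ\in\mathbb R^p$ and $g\in t\,\partial\|\beta^\circ\|_1$, and put*
$$D=\{j:|g_j|\ge\nu t\},\qquad \xi=\mathbb E_n[x_i(y_i-x_i'\beta^\circ)]-g,\qquad e=\|\xi_D\|_2+\eta t\sqrt{|D|}.$$
*Suppose that $\|\xi\|_\infty\le(1-4\nu)t$, and that the principal submatrices of $\hat\Sigma$ of size at most $m=M|D|$ have eigenvalues in $[k/2,2k']$. Let $\hat\beta$, with support $\hat T$, minimize $\frac12\hat Q(\beta)+\sum_j\tau_j|\beta_j|$, where $|\tau_j-t|\le\eta t$. Put $\delta=\hat\beta-\beta^\circ$ and $\hat g=\mathbb E_n[x_i(y_i-x_i'\hat\beta)]$. Then $|\hat T\cup D|\le m$ and*
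$$\|\delta\|_2+\|\delta\|_{2,n}+\|\xi_{\hat T}\|_2+\|(\hat g-g)_{\hat T}\|_2\le Ce.$$

*Proof.* We have $\hat\Sigma\delta=\xi+g-\hat g$ and $e\le t\sqrt{|D|}$. For $j\in\hat T\setminus D$ we have $\beta_j^\circ=0$ and $\hat g_j=\tau_j\operatorname{sign}\delta_j$. Therefore
$$\operatorname{sign}(\delta_j)(\hat\Sigma\delta)_j\le(1-4\nu)t+\nu t-(1-\nu)t=-2\nu t.\tag{B.1}$$
For $j\in D$, the inequality $(\hat g_j/\tau_j-g_j/t)\delta_j\ge0$ gives $\delta_j(\hat\Sigma\delta)_j\le|\delta_j|(|\xi_j|+\eta t)$. Summing over $j$,
$$\|\delta\|_{2,n}^2+2\nu t\|\delta_{D^c}\|_1\le e\|\delta\|_2.\tag{B.2}$$
In particular, $\|\delta\|_1\le\nu^{-1}\sqrt{|D|}\,\|\delta\|_2$.

As in [3], split $\delta$ into blocks of size $m$ in order of decreasing magnitude. The Euclidean norms of the blocks after the first sum to at most $\|\delta\|_1/\sqrt m$. Hence, for $M$ large,
$$\|\delta\|_{2,n}\ge\sqrt{k/2}\,\|\delta\|_2-\big(\sqrt{k/2}+\sqrt{2k'}\big)\frac{\|\delta\|_1}{\sqrt m}\ge\frac{\sqrt k}2\|\delta\|_2.$$
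With (B.2), this gives $\|\delta\|_2+\|\delta\|_{2,n}\le Ce$.

For $|S|\le m$, we now have $\|(\hat\Sigma\delta)_S\|_2\le\sqrt{2k'}\|\delta\|_{2,n}\le C_1e$, where $C_1$ does not depend on $M$. If also $S\subseteq\hat T\setminus D$, then (B.1) gives
$$2\nu t\sqrt{|S|}\le C_1e\le C_1t\sqrt{|D|}.$$
For $M$ large, this forces $|S|\le m-|D|$. Thus $\hat T\setminus D$ has no subset of size $m$, and we may take $S=\hat T\setminus D$. We obtain $|\hat T\cup D|\le m$ and $t\sqrt{|\hat T\setminus D|}\le Ce$. It follows that $\|\xi_{\hat T}\|_2\le Ce$, and then that $\|(\hat g-g)_{\hat T}\|_2\le Ce$. ∎

## Appendix C. Proofs of Section 3

*Proof of Theorem 1.* By Lemma 1, $R>0$ and $t\mapsto\beta(t)$ is locally Lipschitz into $\ell_2$. It is therefore differentiable almost everywhere. The derivative of a real Lipschitz function vanishes almost everywhere on its zero set. So, for almost every $t$, the derivative $\dot\beta(t)$ is supported on $T(t)$.

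Fix such a $t$. For $j\in T(t)$, the function $g_j(\tau)/\tau$ has an extremum at $\tau=t$. Its derivative vanishes there, which means that $\langle P_j,r_t-t\dot r_t\rangle=0$. Since $r_t-t\dot r_t=f-f_{\beta(t)-t\dot\beta(t)}$, we conclude that
$$r_t-t\dot r_t=f-\Pi_{T(t)}f.$$
This function is orthogonal to $\dot r_t$. Hence
$$B(T(t))=\langle r_t-t\dot r_t,r_t\rangle=R(t)-\tfrac12t\dot R(t).\qquad∎$$

*Proof of Theorem 2.* For $0<h\le1/2$, write $t_\pm=(1\pm h)t$ and $\Delta\phi=\phi(t_+)-2\phi(t)+\phi(t_-)$. With absolute values taken coordinatewise, define
$$\Gamma(t)=(\beta(t),|\beta(t)|)\in\ell_2\oplus\ell_2,\qquad \Omega(t,h)=\frac{\|\Delta\Gamma\|_2}{h\sqrt{R(t)}}.$$

*Step 1. (A bound at one scale.)* Extrapolate the secant through $t_-$ and $t$ to level zero:
$$w=\frac{\beta(t_-)-(1-h)\beta(t)}h,\qquad \bar r=f-f_w=\frac{r_{t_-}-(1-h)r_t}h.$$
We show that $w$ is almost supported on $S$ and that $\bar r$ is almost orthogonal to the regressors in $S$. Any nonnegative function $\phi$ satisfies
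$$\phi(t_-)+\phi(t)\le3\phi(t)+|\Delta\phi|.\tag{C.1}$$
Taking $\phi=|\beta_j|$ gives
$$h|w_j|\le3|\beta_j(t)|+\big|\Delta|\beta_j|\big|.$$
Next take $\phi(\tau)=\tau\mp g_j(\tau)$, with the sign fixed so that $\phi(t)=t-|g_j(t)|$. This function is nonnegative, and $|\phi(t_-)-(1-h)\phi(t)|=h|\langle P_j,\bar r\rangle|$. So (C.1) gives
$$h|\langle P_j,\bar r\rangle|\le3(t-|g_j(t)|)+|\Delta g_j|.$$
Here $\Delta g=-\Sigma\Delta\beta$.

Now $f-\Pi_Sf-\bar r=(I-\Pi_S)f_{w_{S^c}}-\Pi_S\bar r$. The norm of this function is at most
$$\sqrt{k'}\,\|w_{S^c}\|_2+k^{-1/2}\|(\langle P_j,\bar r\rangle)_{j\in S}\|_2.$$
Apply this to $S$ and to $T(t)$, and subtract. The result is
$$\|\Pi_Sf-\Pi_{T(t)}f\|\le C\sqrt{R(t)}\left(\frac{d(S,t)}h+\Omega(t,h)\right).\tag{C.2}$$

*Step 2. (Few scales are bad.)* We use the $L^2$ case of Marcinkiewicz's square function estimate [14]. For a Lipschitz function $\phi$ on $\mathbb R$ with $\dot\phi\in L^2$, Plancherel's theorem gives
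$$\int_0^\infty\!\!\int_{\mathbb R}|\phi(t+u)-2\phi(t)+\phi(t-u)|^2\,dt\,\frac{du}{u^3}=\int_0^\infty\frac{(2-2\cos x)^2}{x^3}\,dx\ \int_{\mathbb R}\dot\phi^2.$$
The first factor on the right is finite.

Restrict $\Gamma$ to $[t_0/4,3t_0/2]$ and extend it by constants. By Lemma 1(ii), $\|\dot\Gamma\|_2^2\le CR(t_0)/t_0^2$ on this interval, and $R(t)\ge R(t_0)/4$ on $[t_0/2,t_0]$. Summing the identity over the coordinates of $\Gamma$ and substituting $u=ht$ gives
$$\int_{t_0/2}^{t_0}W_0(t)\,\frac{dt}t\le C,\qquad\text{where } W_0(t)=\int_0^{1/2}\Omega(t,h)^2\,\frac{dh}h.$$

*Step 3. (Choice of scale.)* The interval $[\sqrt\eta,1/2]$ has logarithmic length at least $\frac14\log(1/\eta)$. It therefore contains an $h$ with $\Omega(t,h)^2\le4W_0(t)/\log(1/\eta)$. For this $h$,
$$(d(S,t)/h)^2\le\eta\le1/\log(1/\eta).$$
The theorem follows from (C.2) with $W=C(1+W_0)$. ∎

## Appendix D. Proofs of Section 4

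*Proof of Theorem 3.* Put $\nu=(1-1/c)/5$ and fix $\eta\in(0,\nu]$. We use Lemma 4 with $t=t_n$, $\beta^\circ=\beta(t_n)$ and $g=(g_j(t_n))_{j\le p}$. The set $D$ is deterministic, and $t_n^2|D|\le k'R_n/\nu^2$. By Lemma 2, the hypotheses on $\xi$ and $\hat\Sigma$ hold with probability tending to one, and
$$e\le(C\eta+o_P(1))\sqrt{R_n}.$$

*Step 1. (The scale estimate.)* We use the concomitant form of (1.2), as in [15]. For $\tau>0$, let
$$J(\tau)=\min_\beta\Big\{\frac{\hat Q(\beta)}{2\tau}+\frac\tau2+\frac\lambda n\sum_j\omega_j|\beta_j|\Big\},$$
and let $\hat\beta_\tau$ be a minimizer. The function $J$ is convex, and $J'(\tau)=\frac12(1-\hat Q(\hat\beta_\tau)/\tau^2)$.

Let $\tau_\pm=(1\pm\eta/2)\sigma_n$. With probability tending to one, all levels $\lambda\tau\omega_j/n$ with $\tau\in[\tau_-,\tau_+]$ are within $\eta t_n$ of $t_n$. Lemma 4 then applies to each such $\hat\beta_\tau$. Together with Lemma 2(ii), it gives $\hat Q(\hat\beta_\tau)=(1+o_P(1))\sigma_n^2$. Hence $J'(\tau_-)<0<J'(\tau_+)$ with probability tending to one.

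The infimum of $J$ is the optimal value of (1.2). It is attained at $\hat\tau=\hat Q(\hat\beta)^{1/2}$, or approached at zero if $\hat\tau=0$. By convexity, $\tau_-<\hat\tau<\tau_+$. Thus Lemma 4 applies to $\hat\beta$ itself.

*Step 2. (The first-step loss and the defect.)* Since $\eta$ is arbitrary, we obtain
$$\|\delta\|_2+\|\delta\|_{2,n}+\|\xi_{\hat T}\|_2+\|(\hat g-g)_{\hat T}\|_2=o_P(\sqrt{R_n}).\tag{D.1}$$
Moreover, $|\hat T|\le Cs(t_n)$ with probability tending to one, and $|\hat g_j|=(1+o_P(1))t_n$ uniformly over $j\in\hat T$. The identity $f-f_{\hat\beta}=r_{t_n}-f_\delta$ gives $L_n=(1+o_P(1))R_n$. The inequality $\|\beta(t_n)_{\hat T^c}\|_2\le\|\delta\|_2$ and the bound on $(\hat g-g)_{\hat T}$ give $d(\hat T,t_n)=o_P(1)$.

*Step 3. (The refit.)* Define $\bar\beta$ by $f_{\bar\beta}=\Pi_{\hat T}f$. The empirical and population normal equations give
$$\tilde\beta-\hat\beta=\hat\Sigma_{\hat T\hat T}^{-1}\hat g_{\hat T},\qquad \bar\beta-\hat\beta=\Sigma_{\hat T\hat T}^{-1}(g-\Sigma\delta)_{\hat T}.$$
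By (D.1), Lemma 2(i) and $\|g\|_2^2\le k'R_n$, we have $\|\tilde\beta-\bar\beta\|_2=o_P(\sqrt{R_n})$. The remaining claims follow from Lemma 2(i) and the Pythagorean identities
$$\tilde L_n=B(\hat T)+\|f_{\tilde\beta-\bar\beta}\|^2,\qquad L_n=B(\hat T)+\|f_{\hat\beta-\bar\beta}\|^2,\qquad G_n=\|\tilde\beta-\hat\beta\|_{2,n}^2.$$

*Step 4. (The empirical norm.)* Under the extra hypothesis, (D.1) shows that the empirical loss of $\hat\beta$ is $(1+o_P(1))R_n$. It exceeds the empirical loss of $\tilde\beta$ by
$$G_n+2(\xi-\zeta)'(\hat\beta-\tilde\beta).$$
The second term is $o_P(R_n)$ by (D.1) and Lemma 2(iii). Thus each empirical loss is within $o_P(R_n)$ of its population counterpart. ∎

*Proof of Theorem 4.* For $x\in[n,2n]$, put $m=\lceil x\rceil$ and $t(x)=t_n\sqrt{n/x}$. Let $\hat T_m$ be the model selected from the sample of size $m$. The sequence $nt_n^2$ is slowly varying, so the uniform convergence theorem [4] gives $t_m/t(x)\to1$ uniformly in $x$. By Theorem 3 and Lemma 3, for each fixed $\eta\in(0,1/16]$ and uniformly in $x$,
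$$P\big(d(\hat T_m,t(x))>\eta\big)\to0,\qquad E\left|\rho_m-\min\left(\frac{B(\hat T_m)}{R(t(x))},1\right)\right|\to0.$$

For $a\ge0$ and $b\in[0,1]$, we have $|\min(a^2,1)-b^2|\le2|a-b|$. Theorem 2 therefore implies
$$\left|\min\left(\frac{B(S)}{R(t)},1\right)-\rho(t)\right|\le2\sqrt{\frac{W(t)}{\log(1/\eta)}}\quad\text{whenever }d(S,t)\le\eta.\tag{D.2}$$
Integrating, the upper limit of the left side of (4.1) is at most $C/\sqrt{\log(1/\eta)}$. Letting $\eta\to0$ proves (4.1).

By Theorem 1 and Lemma 3,
$$\int_n^{2n}\rho(t(x))\frac{dx}x=2\int_{t_n/\sqrt2}^{t_n}\rho(t)\frac{dt}t=\log\frac{2R(t_n/\sqrt2)}{R(t_n)}=\log\frac{2R_{2n}}{R_n}+o(1).$$
Also $\sum_{m=n+1}^{2n}\rho_m/m=\int_n^{2n}\rho_{\lceil x\rceil}\,dx/x+O(1/n)$. This proves (4.2). Relation (1.3) follows because $L_n/R_n\to1$ in probability. ∎

*Proof of Corollary 1.* Summing (4.2) over dyadic blocks gives
$$E\Big|\sum_{m\le n}\frac{\rho_m}m-\log(nR_n)\Big|=o(\log n).$$
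Here $nR_n=n^{o(1)}s(t_n)$ and $t_n=n^{-1/2+o(1)}$. Under the decay assumption, Lemma 1(iii) gives $s(t)=t^{-1/a+o(1)}$. This proves the first claim.

In general, $s(t)$ is bounded away from zero as $t\to0$, and $t_{n+1}/t_n\to1$. So the limit is zero if and only if $s(t)=t^{-o(1)}$. This holds if $\beta^*$ lies in $\ell_{q'}$ for every $q'>0$. Conversely, it implies $\#\{j:|\beta_j^*|>t\}\le Cs(t)=t^{-o(1)}$, which is decay faster than every power. ∎

*Proof of Corollary 2.* By Theorem 3, $R_n/\ell_n\to1$. By (A.1), $\theta>0$. Lemma 3 and the slow variation of $nt_n^2$ then give $R(te^\eta)/R(t)\to e^{2\theta\eta}$ as $t\to0$, for each fixed $\eta>0$. By Theorem 1,
$$\frac1\eta\int_0^\eta\rho(te^u)\,du\to1-\theta.\tag{D.3}$$

For small $\eta$ and $0\le u\le\eta$, Lemma 3 gives $d(T(te^u),t)\le C\eta$. Hence (D.2) yields
$$|\rho(te^u)-\rho(t)|\le C\eta+2\sqrt{W(t)/\log(1/(C\eta))}.$$
Average over $u$ and integrate over $t$. Letting first $t_0\to0$ and then $\eta\to0$, we obtain
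$$\int_{t_0/2}^{t_0}|\rho(t)-(1-\theta)|\,\frac{dt}t\to0.$$

By (4.1), the Cesàro means of $E|\rho_n-(1-\theta)|$ tend to zero. This sequence therefore tends to zero along a set $\mathcal N$ of density one. Along $\mathcal N$, Theorem 3 gives $\tilde L_n/L_n\to1-\theta$ and $G_n/\ell_n\to\theta$. All three claims follow along $\{n\in\mathcal N:\lfloor n/2\rfloor\in\mathcal N\}$, which also has density one. ∎

*Proof of Corollary 3.* Condition D holds with $k=1/3$ and $k'=3$. Lemma 1 gives $s(t)\asymp t^{-2/3}$. Part (iv) with $\mu=1$ gives $\max T(t_n)=O(t_n^{-5/3})=o(n)$, so Condition S holds.

Let $b_j=\min(\beta_j^*,t/3)$ and $\beta^\circ(t)=\beta^*-b$. Then $3b$ is a subgradient of $t\|\cdot\|_1$ at $\beta^\circ(t)$. Extended by zero to $j\le0$, the sequence $b$ has total variation at most $2t/3$. Since $\sum_{l\in\mathbb Z}2^{-|l|}=3$,
$$\|\Sigma b-3b\|_2\le\sum_{l\in\mathbb Z}2^{-|l|}\,\|b_{\cdot+l}-b\|_2\le Ct.$$
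Monotonicity of the subdifferential gives
$$k\|\beta(t)-\beta^\circ(t)\|_2^2\le\langle\Sigma b-3b,\beta(t)-\beta^\circ(t)\rangle,$$
so $\|\beta(t)-\beta^\circ(t)\|_2\le Ct$. It follows that $R(t)\sim3\|b\|_2^2\sim C_0t^{4/3}$ for a constant $C_0>0$. Thus (D.3) holds with $\theta=2/3$.

The vector $\Delta\beta^\circ$ has at most $Cht^{-2/3}+1$ nonzero entries, each of size at most $ht$. Hence $\limsup_{t\to0}\Omega(t,h)\le C\sqrt h$ for each fixed $h$. Apply (C.2) with $S=T(te^u)$ and $h=\sqrt\eta$, and combine it with (D.3). Letting $\eta\to0$ gives $\rho(t)\to1/3$. Applying (C.2) with $S=\hat T$ and $t=t_n$, and then letting $h\to0$, gives $B(\hat T)/R_n-\rho(t_n)=o_P(1)$. Theorem 3 completes the proof. ∎

*Proof of Theorem 5.* Put $u=1/\sigma$. Dividing by $\sigma$ reduces either problem to one with a fixed penalty and response $y_u=uf+\epsilon$. Its least-norm solution $\beta_u$ is a semialgebraic function of $u$. Outside a finite set, it is therefore differentiable with locally constant support. Let $r_u=y_u-X\beta_u$.

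(i) The correlation of $r_u$ with each active column is locally constant, so $\dot r_u\perp X_{\hat T}$. Differentiating $y_u=X\beta_u+r_u$ then gives $\dot r_u=f-\Pi_{\hat T}f$. Since $u^2L=\|\epsilon-r_u\|^2$ and $\epsilon-r_u=X\beta_u-uf$,
$$\frac{d}{du}(u^2L)=2u\|f-\Pi_{\hat T}f\|^2.$$
Equivalently, $\|f-\Pi_{\hat T}f\|^2=L-\sigma^2\,dL/d\sigma^2$. Adding $\sigma^2\|\Pi_{\hat T}\epsilon\|^2$ gives $\tilde L$.

(ii) Let $v=r_u/\|r_u\|$. The optimality conditions give $\dot v\perp X_{\hat T}$, and $\|v\|=1$ gives $\dot v\perp v$. Thus $\dot v$ is orthogonal to
$$V=\operatorname{span}(X_{\hat T},v)=\operatorname{span}(X_{\hat T},y).$$
Differentiating $y_u=X\beta_u+\|r_u\|v$ shows that $\|r_u\|\dot v$ is the component of $f$ orthogonal to $V$. From $\langle\dot v,y_u\rangle=0$ and $\|r_u\|=u\|\hat r\|$, we get
$$\frac{dA}{du}=-\frac{\langle\dot v,\epsilon\rangle}{\|\epsilon\|}=\frac{u\langle\dot v,f\rangle}{\|\epsilon\|}=\frac{\operatorname{dist}^2(f,V)}{\|\hat r\|\,\|\epsilon\|}.$$
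The identity follows from $d\log\sigma^2=-2\,du/u$. The inequality holds because $X\tilde\beta\in V$. ∎
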